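# Concentration Algorithms for High Breakdown Regression Need No Clean Start When the Predictors Are Normal and the Errors Are Independent of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

High breakdown regression estimators are computed by improving random elemental fits with concentration steps. The usual justification requires a start that is free of outliers, and hence a number of starts exponential in the dimension $p$. Hawkins and Olive (2002) argued that a fixed number of starts gives an inconsistent estimator. Yet in their simulations a few starts coped with 40% contamination in 51 dimensions when the outliers fell on random cases.

We prove that no clean start is needed when the predictors are normal and the errors are normal, apart from arbitrary shifts that are independent of the predictors. Suppose that the shifted fraction is bounded away from the breakdown value, which may be 1/2, and that $n/p$ exceeds a constant. With high probability, every fixed point of concentration with intercept adjustment then has slope error of the optimal order $\sqrt{p/n}$, uniformly in the shifts. This holds for least trimmed squares (LTS), least trimmed absolute deviations (LTA) and the bisquare S-estimator. Without intercept adjustment it holds below 25% contamination.

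For LTS the adjusted iteration reaches this accuracy geometrically fast from every start. For fixed $p$ and iid shifts, one start gives a slope asymptotically equivalent to that of the exact estimator. For the adjusted S algorithm the error bound extends to a class of designs that includes skewed and heavy tailed ones. Bad leverage points are not covered.

**KEY WORDS:** Elemental Sets; LTA; LTS; Outliers; S-Estimator; Total Positivity.

## 1 Introduction

We study the regression model

$$y_i=\beta_0+x_i^T\beta+e_i,\qquad e_i=o_i+\sigma\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $x_i\in\mathbb R^{p-1}$ are iid with mean $\mu$ and nonsingular covariance matrix $\Sigma$. The $\epsilon_i$ are iid $N(0,1)$ and independent of the predictors. The shifts $o_i$ are constants, or are independent of all the $x_i$ and $\epsilon_i$. They are arbitrary except that

$$|o_i|\le\omega\quad\text{for at least }(1-\gamma)n\text{ of the cases.} \tag{1.2}$$

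Taking $\omega=0$ gives the mean shift outlier model. Taking $\sigma=0$ allows any errors that are independent of the predictors. The algorithms do not use $\sigma$ or $\omega$.

For a trial fit $(a,b)$ let $r_i=y_i-a-x_i^Tb$. The LTS and LTA criteria with coverage $c$ are

$$Q(a,b)=\frac1n\sum_{i=1}^c|r|_{(i)}^j,$$

with $j=2$ and $j=1$. A *concentration step* refits by least squares or $L_1$ to $c$ cases with the smallest absolute residuals. The S criterion is the bisquare M-scale of the residuals with 50% breakdown, and the corresponding step is weighted least squares (Salibian-Barrera and Yohai 2006).

An *attractor* is a fit that solves its own refitting problem. *Intercept adjustment* replaces $a$ by a minimizer of $Q(\cdot,b)$. This univariate operation is part of the FAST-LTS proposal of Rousseeuw and Van Driessen (2006). An attractor is *adjusted* if its intercept is such a minimizer. Adjusted attractors are thus the fixed points of the algorithm that alternates the two operations. Every exact minimizer of $Q$ is one of them.

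The number of starts is traditionally chosen so that some elemental set is likely to be clean (Rousseeuw and Leroy 1987, p. 198). This calls for about $(1-\gamma)^{-p}$ starts, and the calculation still motivates new algorithms (Christidis and Salibian-Barrera 2026). Hawkins and Olive (2002) raised a second objection. Zero-one reweighting does not improve a rate of convergence (He and Portnoy 1992), so they concluded that concentration from a fixed number of elemental starts is inconsistent.

Their experiment suggests otherwise. It had normal predictors, $p=51$, and 40% of the responses shifted by $10\sigma$ on random cases. An elemental set was clean with probability below $10^{-11}$, but the best of twenty concentrated starts found 100% of the outliers.

Existing theory does not reach such contamination levels for these algorithms.

- Bhatia, Jain and Kar (2015) prove global convergence of iterative trimming when a small constant fraction of the responses is corrupted adversarially.
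- Bhatia, Jain, Kamalaruban and Kar (2017) obtain consistency for shifts independent of normal predictors, again for a small fraction.
- Shen and Sanghavi (2019) treat mixtures of regressions from a good start, and Johansen and Nielsen (2013) iterate from a consistent one.
- Mei, Bai and Montanari (2018) describe the stationary points of smooth nonconvex losses under symmetric errors.

Other methods estimate the slope well in model (1.1), even with a majority of outliers. They include Huber's estimator (Tsakonas, Jaldén, Sidiropoulos and Ottersten 2014; d'Orsi, Novikov and Steurer 2021) and an adaptive thresholding scheme (Suggala, Bhatia, Ravikumar and Jain 2019). So the rate below is not new for the model. What is new is that the standard high breakdown criteria have no bad adjusted attractors in it, all the way to their breakdown value, however asymmetric or multimodal the shifts may be.

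Section 2 states the results and the inequality behind them. Section 3 discusses practice, and Section 4 gives two examples that limit possible extensions. Proofs are in the appendix.

## 2 Consistency of Concentration Algorithms

Fix $0<\gamma<1/2$ and $1/2\le\alpha_1<1-\gamma$. For LTS and LTA let $\alpha=c/n$ and assume $1/2\le\alpha\le\alpha_1$. With $\alpha_1>1/2$, this admits the usual $c=\lfloor(n+p+1)/2\rfloor$ once $n/p$ is large. For S let $\alpha=1/2$.

Write $\|b\|_\Sigma^2=b^T\Sigma b$. Unless stated otherwise, constants depend only on $\gamma$ and $\alpha_1$. They come from a compactness argument and are not explicit.

**Theorem 1.** Assume (1.1) and (1.2) with normal predictors. There is a constant $C$ with the following property. If $M\ge1$ and $n\ge CM^2p$, then with probability at least $1-1/M$ every adjusted LTS, LTA or S attractor satisfies

$$\|b-\beta\|_\Sigma\le C\left(\omega+M\sigma\sqrt{p/n}\right),\qquad |a-\beta_0+\mu^T(b-\beta)|\le C(\omega+\sigma). \tag{2.1}$$

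If $\gamma<1/4$, the same holds for every attractor, adjusted or not.

The shifts may be enormous, or so small that the outliers overlap the clean cases. When $\omega=0$ the slope has the rate of least squares on clean data. When also $\sigma=0$, recovery is exact. No estimator can satisfy (2.1) at $\gamma=1/2$, since the clean and shifted halves could exchange roles.

**Theorem 2.** In the setting of Theorem 1, start from a slope $b_0$. Obtain $b_{k+1}$ from $b_k$ by adjusting the intercept and making one LTS concentration step. There are constants $C$ and $\rho<1$ such that, if $n\ge CM^2p$, then with probability at least $1-2/M$,

$$\|b_k-\beta\|_\Sigma^2+\Big\{\min_aQ(a,b_k)-\min Q\Big\}\le C\rho^k\|b_0-\beta\|_\Sigma^2+C\Big(\omega^2+\frac{M^2\sigma^2p}{n}\Big)$$

simultaneously for all $b_0$ and all $k\ge0$.

The three criteria can be treated together by means of the following functions, which are zero for $|t|>1$.

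| | score $\psi(t)$ | coverage weight $\chi(t)$ | kernel $\kappa(t)$ |
|---|---|---|---|
| LTS | $t$ | $1$ | $(1-t^2)/2$ |
| LTA | $\mathrm{sign}(t)$ | $1$ | $1-\lvert t\rvert$ |
| S | $t(1-t^2)^2$ | $(1-t^2)^3$ | $(1-t^2)^3/6$ |

In each case $\kappa'=-\psi$. For a distribution $F$ define

$$q(a)=\inf\Big\{q>0:\int\chi\Big(\frac{x-a}q\Big)dF\ge\alpha\Big\},\qquad K_q(a)=\int\kappa\Big(\frac{x-a}q\Big)dF.$$

The S criterion is $Q(a)=q(a)$. The trimmed criteria are

$$Q(a)=\sup_{q>0}q^j\{\alpha-jK_q(a)\},$$

with the supremum attained at $q(a)$ when that is positive. For the empirical distribution of the $y_i-x_i^Tb$, these are the criteria $Q(a,b)$. In all three cases,

$$K_{q(a)}(a)>K_{q(a)}(a')\quad\Longrightarrow\quad Q(a)<Q(a'). \tag{2.2}$$

**Theorem 3.** Let the predictors be normal, let $p$ and $\sigma>0$ be fixed, and let $\alpha$ converge as $n\to\infty$. Suppose that the shifts are iid with $P(o_i\ne0)<\gamma$. Then the limiting criterion for the distribution of $e_i$ has a unique minimizer $a_0$. With $q_0=q(a_0)$,

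$$\Lambda=\frac d{dt}E\,\psi\Big(\frac{e_i-a_0+t}{q_0}\Big)\Big|_{t=0}>0,$$

and every measurable choice of adjusted attractors satisfies

$$\sqrt n\,(b-\beta)=\frac{\Sigma^{-1}}{\Lambda\sqrt n}\sum_{i=1}^n(x_i-\mu)\,\psi\Big(\frac{e_i-a_0}{q_0}\Big)+o_P(1). \tag{2.3}$$

If $\gamma<1/4$, adjustment is unnecessary.

**Remark 1: One start.** The exact estimator also satisfies (2.3), so its slope differs from that of the algorithm by $o_P(n^{-1/2})$. The inconsistency claim in Remark 1 of Hawkins and Olive (2002) therefore fails in this model when concentration is iterated to convergence. The reweighting results on which it rests concern a fixed number of steps.

For the S criterion, normality of the predictors can be relaxed considerably. A variable $\zeta$ is *self-decomposable* if, for each $0<\theta<1$, it is distributed as $\theta\zeta$ plus an independent variable. Let $\mathcal M$ be a weakly closed family of self-decomposable laws with mean 0, variance 1 and uniformly bounded third absolute moments. Assume that each member is either normal or has $Ee^{t|\zeta|}=\infty$ for some $t$.

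**Theorem 4.** Assume (1.1) and (1.2). Suppose that the law of $u^T\Sigma^{-1/2}(x_i-\mu)$ belongs to $\mathcal M$ for every unit vector $u$. Then the conclusion of Theorem 1 holds for adjusted S attractors, with $C$ depending on $\gamma$ and $\mathcal M$.

**Remark 2: Designs covered by Theorem 4.** The $t$, logistic, Laplace, gamma and lognormal laws are self-decomposable (Steutel and van Harn 2004). So the theorem covers multivariate $t$ predictors with more than three degrees of freedom. It also covers affine images of iid logistic, Laplace, gamma or lognormal coordinates. For these, let $\mathcal M$ consist of the laws of $\theta_0Z+\sum_{l\ge1}\theta_l\zeta_l$ with $\sum_{l\ge0}\theta_l^2=1$, where the $\zeta_l$ are standardized coordinates. Here and below, $Z$ is an independent $N(0,1)$ variable.

**Remark 3: Why a bad start does no harm.** A slope error of size $s$ adds independent normal noise to every error. After rescaling, the residuals are distributed as $o+Z-a$. Put

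$$h_q(t)=E\,\psi\{(t+Z)/q\}.$$

The intercept equation is $Eh_q(o-a)=0$. By Stein's identity, the slope equation is $s\,Eh_q'(o-a)=0$. A wrong slope can therefore be stationary only if the smoothed location problem has zero curvature at its solution. The next two lemmas show that a clean majority prevents this.

**Lemma 1.** (See appendix for proof.) Fix $q>0$ and write $h=h_q$. This function is odd, and is positive on $(0,\infty)$.

(i) There is $t^*>0$ such that $h'(t)>0$ for $|t|<t^*$ and $h'(t)<0$ for $|t|>t^*$.

(ii) The ratio $h''/h'$ decreases on $(-t^*,t^*)$.

(iii) If $0<t_1<t^*<t_2$ and $h(t_1)=h(t_2)$, then $h'(t_1)>-h'(t_2)$. For LTS this part assumes $q\le2$.

**Lemma 2.** (See appendix for proof.) Let $o$ have law $(1-\gamma)\delta_0+\gamma G$, where $G$ is any distribution on $\mathbb R\cup\{\infty\}$. Let $F$ be the law of $o+Z$. Suppose either that $a$ minimizes $Q$, or that $\gamma<1/4$ and $Eh_{q(a)}(o-a)=0$. Then

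$$Eh'_{q(a)}(o-a)>0. \tag{2.4}$$

There is exactly one such $a$.

Functions such as $h$ and $h'$ are taken to vanish at $\infty$. The main tool is the total positivity of the normal kernel, which Silverman (1981) used to count modes of density estimates.

## 3 Practical implications

**Remark 4: Two purposes of resampling.** Multiple starts protect against outliers that are associated with the predictors, such as bad leverage points or a second regression plane. Our results say nothing about those, and do not conflict with worst case bounds on the breakdown value of resampling algorithms. They show that under our assumptions, large errors alone do not require multiple starts.

Three guidelines follow for this setting.

1) Adjust the intercept at every step. This raises the guaranteed contamination level from 1/4 to 1/2. Example 1 below shows that the adjustment cannot simply be dropped.

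2) Iterate at least one start to convergence on the full data. Theorem 1 holds for all the relevant attractors at once, so it does not matter how that start was selected.

3) Allow a logarithmic number of steps. For $\omega=0<\sigma$, Theorem 2 requires $O\{\log(2+\sqrt n\,\|b_0-\beta\|_\Sigma/\sigma)\}$ LTS steps. Each costs $O(np^2+n\log n)$ operations.

## 4 Two Examples

In both examples $\sigma=\omega=0$, $\beta_0=0$, $\beta=0$ and $c=n/2$. Exactly $\gamma n$ cases have shift 1, and the others have shift 0.

**Example 1: No adjustment.** Take $p=1$ and $1/4<\gamma<1/2$. The fit $a=2\gamma$ covers all shifted cases and $(1/2-\gamma)n$ clean ones, and it equals their mean. It is therefore a bad LTS attractor. So the constant 1/4 in Theorem 1, which is asserted for all $p$, cannot be raised.

Bad attractors also occur for every $p$ when $\gamma$ is near 1/2. Let the predictors be standard normal. On the sphere $(a-1)^2+\|b\|^2=1/4$, each residual lies in $[-0.01,0.01]$ with probability at most 0.08. (Treat $\|b\|\ge0.1$ and $\|b\|<0.1$ separately.) By Lemma 3 of the appendix, for large $n/p$ it is highly probable that $Q\ge10^{-4}/4$ on the whole sphere.

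At the center, $Q=1/2-\gamma$. For $\gamma$ close enough to 1/2 there is thus a local minimum inside the sphere. It is an attractor, and its intercept exceeds 1/2.

**Example 2: A binary predictor.** Let the first predictor equal $\pm1$ with equal probabilities. The fit $(1+x_{i1})/2$ matches each case exactly with probability 1/2, whether or not the case is shifted. With probability at least 1/2 it has $Q=0$, and it is then an adjusted attractor with the wrong slope. Some condition on the design is therefore necessary.

## 5 Conclusion

With normal predictors and shifts independent of them, adjusted concentration is as resistant as the high breakdown estimator that it approximates. Its slope has the optimal rate from any start, with a sample size linear in the dimension. The noise contributed by a poor slope smooths the errors, and a clean majority keeps the smoothed location problem from becoming degenerate.

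Two questions remain open here. One is the behavior of unadjusted concentration from a random start when the contamination is between 1/4 and 1/2. The other is whether Theorem 4 holds for LTS and LTA. Since our constants are not explicit, we also do not claim that the theorems cover the particular sample size simulated by Hawkins and Olive.

## Appendix

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use the following consequence of extended total positivity (Karlin 1968).

**(V)** If a nonzero bounded function has at most $l$ sign changes, then its convolution with a normal density has at most $l$ real zeros, counted with multiplicity.

This extends to point masses and their derivatives when they are limits of functions with at most $l$ sign changes and a common compact support. To see this, convolve with half of the variance, pass to the limit, and apply (V) with the other half.

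Put $m(t)=E\chi\{(t+Z)/q\}$. In explicit LTS calculations we multiply $h$ by $q$, which affects none of the claims. With $D(t)=\phi(q-t)+\phi(q+t)$, we then have

$$m=\Phi(q-t)-\Phi(-q-t),\qquad h=tm+\phi(q+t)-\phi(q-t),\qquad h'=m-qD. \tag{A.1}$$

**Proof of Lemma 1.** For $t>0$ we have $h(t)>0$, because $\phi(x-t)>\phi(x+t)$ for $x>0$. The function $h$ and its derivatives decay faster than any exponential.

(i) The generalized derivative $\psi'$ has sign pattern $-,+,-$. By (V), the even function $h'$ has at most two zeros. It has a positive zero because $h(0)=h(\infty)=0$.

(ii) For any real $\lambda$, the generalized function $e^{-\lambda x}\psi'(x)$ decreases, increases, decreases and increases, in that order. For LTS and LTA this is seen by replacing point masses with narrow bumps. For S it holds because $(1-x^2)(1-5x^2)$ has only real roots, so its logarithmic derivative decreases between consecutive roots.

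By (V), $h''-\lambda h'$ has at most three zeros for every $\lambda$. Rolle's theorem for $e^{-\lambda t}h'(t)$ places one in each of the three intervals determined by $\pm t^*$. Hence $h''/h'$ takes each real value exactly once on $(-t^*,t^*)$, and it decreases there from $\infty$ to $-\infty$.

(iii) For $d>0$ consider the odd function

$$H_d(x)=h(d+x)-h(d-x),$$

which is positive for $x\ge d$. It is the normal convolution of $\psi\{(d+x)/q\}-\psi\{(d-x)/q\}$. To count the sign changes of this difference, rescale so that $q=1$.

The difference is nonnegative for $x\ge d$ and nonpositive for $(1-d)_+<x<d$. On $0<x<\min(d,1-d)$ it is zero for LTA and positive for LTS. For S it equals

$$2x\{(1-5d^2)(1-d^2-2x^2)+x^4\}.$$

The expression in braces is positive if $5d^2\le1$, and otherwise increases with $x$. When $1/2<d<1$ it is still negative at $x=1-d$.

Thus $H_d$ has at most three zeros for LTA and S, and also for LTS when $d\ge q$. In every case it has at most five.

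We claim that

$$H_{t^*}(x)>0\quad\text{for all }x>0. \tag{A.2}$$

This function has a zero of order at least three at the origin, so (A.2) is immediate when it has at most three zeros. The remaining case is LTS with $t^*<q\le2$. There it has at most one positive zero, counted with multiplicity. Since it is positive for large $x$, it suffices to prove $h'''(t^*)>0$.

Put $X=q^2$, $\theta=qt^*$ and $Y=\theta\tanh\theta$, so that $Y<\theta<X$. Differentiating (A.1) gives

$$\frac{q\,h'''(t^*)}{D(t^*)}=Y-(X-Y)^2-(\theta^2-Y^2),\qquad \theta^2-Y^2=\frac{\theta^2}{\cosh^2\theta}<0.44. \tag{A.3}$$

The equation $h'(t^*)=0$ can be written as

$$\int_0^1e^{X(1-x^2)/2}\cosh(\theta x)\,dx=\cosh\theta.$$

Let $B=\theta\coth\theta$. Under the density on $[0,1]$ proportional to $\cosh(\theta x)$, the mean of $1-x^2$ is $2(B-1)/\theta^2$. Jensen's inequality gives

$$X\le\theta^2\frac{\log B}{B-1}\le\frac{\theta^2}{\sqrt B}=\theta\sqrt Y.$$

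In particular $Y>1$.

If $Y\le2$, then $\theta-\sqrt Y\le\sqrt{Y^2+0.44}-\sqrt Y<0.7$. Hence $(X-Y)^2<0.49Y$, and (A.3) is positive.

If $Y>2$, it is enough to show $X-Y\le1.24$, because $1.24^2+0.44<2$. This is clear for $q\le1.8$. For $1.8\le q\le2$,

$$h'(q-0.55)\ge\Phi(0.55)-\Phi(-3.05)-2\phi(0.55)-2\phi(3.05)>0.014.$$

Thus $X-\theta=q(q-t^*)<1.1$, while $\theta-Y<0.44/4$. This proves (A.2).

Now let $d=(t_1+t_2)/2$. By (A.2), $h(t_2)=h(t_1)<h(2t^*-t_1)$. Hence $d>t^*$ and $H_d'(0)<0$. The number of positive zeros of $H_d$, counted with multiplicity, is therefore odd and at most two. So $(t_2-t_1)/2$ is the only one, and $H_d'$ is positive there. That derivative equals $h'(t_1)+h'(t_2)$. QED

**Proof of Lemma 2.** The function $q(a)$ is positive and continuous, and $Q(a)\to\infty$ as $|a|\to\infty$. We have

$$K_q'(a)=q^{-1}Eh_q(o-a),\qquad K_q''(a)=-q^{-1}Eh_q'(o-a).$$

By the envelope theorem, or the implicit function theorem for S, the stationary points of $Q$ are the solutions of $Eh_{q(a)}(o-a)=0$.

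By reflection take $a\ge0$. Let $w=\gamma/(1-\gamma)<1$, and let $T+a$ have law $G$. At a stationary point, with $q=q(a)$,

$$h(a)=wEh(T),\qquad m(a)+wEm(T)=\frac{\alpha}{1-\gamma}<1. \tag{A.4}$$

Call $a$ *central* if $h'_{q(a)}(a)\ge0$, that is, if $|a|\le t^*$ at its own scale $q(a)$.

*Step 1. If $a$ minimizes $Q$, every point of $[0,a]$ is central.* We may assume $a>0$. Suppose that some $a'\in(0,a)$ has $h_q(a')=h_q(a)$ for $q=q(a')$. By Lemma 1(i), $[a',a]$ is a superlevel set of the odd function $h_q$. The integral of $h_q$ over any interval of the same length is therefore at most $\int_{a'}^ah_q$ in absolute value. Consequently

$$K_q(a')-K_q(a)\ge\frac{1-2\gamma}{q}\int_{a'}^ah_q>0.$$

By (2.2), this contradicts the minimality of $a$.

So the continuous function $a'\mapsto h_{q(a')}(a)-h_{q(a')}(a')$, which is positive at 0, is positive on $[0,a)$. Lemma 1(i) shows that each such $a'$ is central. By continuity, so is $a$.

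*Step 2. If $\gamma<1/4$, every stationary point is central.* The ratio $\psi/\chi$ is nondecreasing on $(-1,1)$, and the normal location family has monotone likelihood ratio. Hence $h/m$ is nondecreasing. If $a>t^*$, then (A.4) gives

$$m(a)\le m(t^*)\,h(a)/h(t^*)\le w.$$

It follows that $\alpha\le2\gamma<1/2$, a contradiction.

*Step 3. A central stationary point satisfies (2.4) whenever Lemma 1(iii) applies.* Define $U$ by $U(h(t))=h'(t)$ for $|t|\le t^*$. This function is even, and it is concave by Lemma 1(ii). Lemma 1(iii) gives $-h'(t)\le U(h(t))$ for all $t$. By Jensen's inequality and (A.4),

$$-Eh'(T)\le U(Eh(T))=U(h(a)/w)\le U(h(a))=h'(a).$$

Therefore

$$Eh'(o-a)\ge(1-2\gamma)h'(a).$$

This is positive, since $h(a)\le wh(t^*)$ forces $a<t^*$.

*Step 4. The same conclusion holds for LTS with $q>2$.* Put $\pi_0=1-m(a)$. From (A.4) and $|h|\le qm$,

$$wEm(T)\le\pi_0,\qquad h(a)\le q\pi_0.$$

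A set of Gaussian measure $m$ has Gaussian boundary measure at least $4\phi(0)m(1-m)$ (Ledoux 1994). Centrality and (A.1) thus give

$$m(a)\ge qD(a)\ge4\phi(0)\,q\,m(a)\pi_0,$$

so that $q\pi_0<0.627$.

The function $h$ in (A.1) increases with $q$ for $t>0$, and increases with $t$ on $[0,t^*]$. At $q=2$ we have $h(1.1)>0.633$ and $h(0.55)>0.382$. The first value shows that $a<1.1$. Hence

$$q\pi_0\le q\{\Phi(1.1-q)+\Phi(-1.1-q)\}<0.371,$$

and the second value shows that $a<0.55$. It follows that

$$q^2\pi_0\le q^2\{\Phi(0.55-q)+\Phi(-0.55-q)\}<0.316,$$

$$h'(a)\ge0.921-q\{\phi(q-0.55)+\phi(q)\}>0.53.$$

In each of these three displays the worst case is $q=2$.

For $t\ge0$, Stein's identity and the Cauchy–Schwarz inequality give

$$-h'(t)=-E[Z(t+Z);\,|t+Z|\le q]\le qE[Z_-;\,|t+Z|\le q]\le q\sqrt{m(t)/2}.$$

By symmetry the final bound holds for all $t$. Thus $-wEh'(T)\le q\sqrt{\pi_0/2}<0.40<h'(a)$, which proves (2.4).

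*Step 5. Uniqueness.* By Steps 3 and 4 and (2.2), every central stationary point is a strict local minimum of $Q$. Suppose that two points satisfied the hypothesis. The maximum of $Q$ between them would be attained at an interior stationary point. That point is central by Step 1 or Step 2, which is a contradiction. QED

For the remaining proofs, use equivariance to set $\mu=0$, $\Sigma=I$, $\beta_0=0$ and $\beta=0$. Except in the proof of Theorem 3, condition on the shifts.

Let $P_n$ be the empirical distribution of the $(x_i,e_i)$, and let $P=EP_n$. Let $\mathcal H$ consist of the intersections of at most three open or closed half-spaces. Let $\Delta$ be the supremum of

$$|(P_n-P)1_A|\quad\text{and}\quad|(P_n-P)(u^Tx\,1_A)|$$

over $A\in\mathcal H$ and unit vectors $u$.

**Lemma 3.** If $n\ge p$ and $E|u^Tx|^3\le m_3$ for all unit $u$, then $E\Delta\le C(m_3)\sqrt{p/n}$.

**Proof.** We use symmetrization, contraction and the entropy integral for VC classes (van der Vaart and Wellner 1996). Since $\mathcal H$ has VC dimension $O(p)$, the first supremum has the stated order.

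Let $L=(n/p)^{1/4}$ and $W(t)=\sup_uP_n(u^Tx-t)_+$. Symmetrization and contraction give

$$EW(t)\le m_3t^{-2}+4\sqrt{p/n}\le Ct^{-2},\qquad 0<t\le L.$$

The quantity $\pi(t)=\sup_uP_n(u^Tx>t)$ is at most $2W(t/2)/t$, so its mean is at most $\min(1,Ct^{-3})$.

The sets $A\cap\{u^Tx>t\}$ have VC dimension $O(p)$ and empirical measure at most $\pi(t)$. By symmetrization and the entropy integral, their expected largest deviation is at most

$$C\sqrt{p/n}\;E\sqrt{\pi(t)\log\{e/\pi(t)\}}.$$

By concavity, the integral of this bound over $0<t<L$ is at most $C\sqrt{p/n}$. This handles $u^Tx$ clipped at $\pm L$. The remainder contributes at most $2W(L)+2m_3L^{-2}$, whose mean has the same order. QED

For a fit $(a,b)$ write

$$s=\|b\|,\qquad v^2=s^2+\sigma^2,\qquad \zeta_i=-x_i^Tb/s,$$

using any unit projection for $\zeta_i$ if $s=0$. Then $r_i=o_i-a+s\zeta_i+\sigma\epsilon_i$. Let $q$ be the empirical scale of the fit.

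An attractor with $q>0$ satisfies

$$\sum_i\psi_i=0,\qquad\sum_ix_i\psi_i=0. \tag{A.5}$$

Here $|\psi_i|\le1$, and $\psi_i=\psi(r_i/q)$ unless $r_i\in\{0,\pm q\}$. For the trimmed criteria, $\psi_i=0$ on uncovered cases and $\psi_i=\psi(r_i/q)$ on covered cases with $r_i\neq 0$.

If $v>0$, the exceptional residual values have $P$-measure zero. Since $\psi$ has bounded variation,

$$\Big|\frac1n\sum_i\psi_i-P\psi(r/q)\Big|+\Big|\frac1n\sum_i\zeta_i\psi_i-R\Big|\le C\Delta,\qquad R=P\{\zeta\,\psi(r/q)\}. \tag{A.6}$$

Call a fit *admissible* if its intercept minimizes $Q(\cdot,b)$. For normal predictors and $\gamma<1/4$, also call every attractor admissible. An admissible fit with $q>0$ satisfies the first equation of (A.5).

**Lemma 4.** Under the assumptions of Theorem 1 or Theorem 4, there are constants $\eta>0$ and $C$ such that the following hold for every admissible fit when $\Delta\le\eta$.

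(i) $|a|\le C(\omega+v)$.

(ii) If $v>0$ and $\omega\le\eta v$, then $q\ge\eta v$ and $R\ge\eta s/v$.

**Proof.** (i) Choose $\gamma'>\gamma$ with $\alpha_1<1-\gamma'$, and with $\gamma'<1/4$ if $\gamma<1/4$. By Chebyshev's inequality, for small $\eta$ a fraction $1-\gamma'$ of the values $e_i-x_i^Tb$ lies within $C(\omega+v)$ of zero. Call these the bulk. By scaling, it suffices to bound $a$ when the bulk lies in $[-1,1]$.

In that case $Q(0)\le C$ and $q(a)\ge|a|-1$. For the trimmed criteria, $Q(a)\ge(\alpha-\gamma')(|a|-1)_+^j$. These inequalities bound every minimizer.

Now let $\gamma'<1/4$, and suppose that $|a|\to\infty$ along a sequence of attractors. We show that $\sum\psi_i=0$ fails.

For LTS and LTA, $q\le|a|+1$, and a fraction at least $\alpha-\gamma'>1/4$ of all cases consists of covered bulk cases. Their scores have a common sign and tend to 1 in absolute value. The cases outside the bulk contribute at most $\gamma'<1/4$ to the mean score.

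For S, the scale equation puts $\chi(a/q)$ in $[1/3,2/3]$, up to $o(1)$. The bulk scores then have a common sign and exceed 0.16 in absolute value. All scores are below 0.29 in absolute value, and $3(0.16)>0.29$.

(ii) Suppose that this fails along a sequence with $\eta\to0$, and rescale so that $v=1$. By (i), we may pass to a subsequence on which $a$, $s$, $\sigma$, $\alpha$ and the law of $\zeta$ converge. We may also assume that the empirical law of the shifts converges on $\mathbb R\cup\{\infty\}$. Its limit has the form $(1-\gamma)\delta_0+\gamma G$.

Since $\Delta\to0$, the empirical law of the $e_i-x_i^Tb$ converges to the law $F$ of $o+s\zeta+\sigma\epsilon$. This law has no finite atoms, and its mass on $\mathbb R$ exceeds $\alpha$. Its scale equation has a unique positive root at each location.

The empirical scales and criteria therefore converge along every convergent sequence of locations. In particular $q$ has a positive limit. The limiting intercept either minimizes $Q$ for $F$, or we are in the case $\gamma<1/4$ and it is stationary by (A.6). It remains to show that $R/s$ has a positive limit along the terms with $s>0$.

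*Normal predictors.* Stein's identity gives $R/s=n^{-1}\sum_ih_q'(o_i-a)$. Its limit is positive by Lemma 2.

*Theorem 4, with $s\to0$.* Now $\sigma\to1$, so Lemma 2 applies to $F$. The function

$$x\mapsto n^{-1}\sum_iE\psi\{(o_i-a+x+\sigma\epsilon)/q\}$$

has a uniformly bounded second derivative. Expand it about 0, and use $E\zeta=0$, $E\zeta^2=1$ and the third moment bound. This gives $R/s\to Eh_q'(o-a)>0$.

*Theorem 4, with a positive limit for $s$.* By uniform integrability, $R$ converges to its value under the limiting laws. If the limiting $\zeta$ is normal, Lemma 2 applies again.

Otherwise we use the fact that a self-decomposable law is stationary for a process of Ornstein–Uhlenbeck type (Sato 1999, Section 17). With mean zero and finite variance, this gives

$$E\zeta f'(\zeta)=\tau^2Ef''(\zeta)+\int E\{f(\zeta+y)-f(\zeta)-yf'(\zeta)\}\,\Pi(dy)$$

for bounded $f$ with two bounded continuous derivatives. Here $\int y^2\,d\Pi<\infty$. The Lévy density of $\zeta$ at $y>0$ is $\Pi((y,\infty))/y$, and similarly for $y<0$. The support of $\Pi$ is unbounded, since otherwise $\zeta$ would have all exponential moments (Sato 1999, Theorem 25.3).

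Take $f(x)=E\kappa\{(o-a+sx+\sigma\epsilon)/q\}$. A minimizer of the S-scale is a global maximizer of $K_q$ at its own scale $q$. Hence $K_q'(a)=0$, and the identity becomes

$$\frac sqR=-\tau^2s^2K_q''(a)+\int\{K_q(a)-K_q(a-sy)\}\,\Pi(dy).$$

Both terms are nonnegative. The second is positive, because $K_q(a)>0$ and $K_q$ vanishes at infinity. QED

**Proof of Theorems 1 and 4.** By Lemma 3 and Markov's inequality, $\Delta\le C'M\sqrt{p/n}$ with probability at least $1-1/M$. The condition on $n$ makes this smaller than any prescribed constant. Work on this event, and consider an attractor covered by the theorem.

If $v=0$ or $\omega>\eta v$, then $s\le\omega/\eta$. Otherwise (A.5), (A.6) and Lemma 4(ii) give

$$\eta s/v\le R\le C\Delta.$$

Since $v\le s+\sigma$ and $\Delta$ is small, $s\le C\sigma\Delta$. This proves the slope bound. The intercept bound follows from Lemma 4(i). QED

**Proof of Theorem 2.** In addition to the preceding event, require that the largest eigenvalue of $n^{-1}\sum x_ix_i^T$ be at most 9. This fails with probability at most $e^{-n/2}\le1/M$.

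Let $r_0=C(\omega+M\sigma\sqrt{p/n})$ with $C$ large. Put

$$s_k=\|b_k\|,\qquad \Gamma_k=\min_aQ(a,b_k)-\min Q.$$

The sequence $\Gamma_k$ is nonincreasing.

An exact LTS fit $(a^*,b^*)$ has $\|b^*\|\le r_0$ by Theorem 1, and it is the least squares fit to its covered cases. Evaluating $(a^*,b_k)$ on those cases gives

$$\Gamma_k\le9\|b_k-b^*\|^2\le36\max(s_k,r_0)^2. \tag{A.7}$$

Suppose that $s_k>r_0$, and let $J$ be the covered set after adjustment. Lemma 4(ii) and (A.6) give

$$\frac1n\sum_{i\in J}\zeta_ir_i\ge q\Big(\frac{\eta s_k}{v}-C\Delta\Big)\ge\frac{\eta^2s_k}2.$$

Least squares on $J$ does at least as well as regressing the residuals on $\zeta$ alone. Therefore

$$\Gamma_k-\Gamma_{k+1}\ge\eta^4s_k^2/36. \tag{A.8}$$

By (A.7) and (A.8), at each step either $\Gamma_k\le36r_0^2$ or $\Gamma_{k+1}\le\rho\Gamma_k$, where $\rho=1-\eta^4/36^2$. It follows that

$$\Gamma_k\le36(\rho^ks_0^2+r_0^2).$$

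Finally, (A.8) gives $s_k^2\le\max(r_0^2,36\Gamma_k/\eta^4)$. QED

**Proof of Theorem 3.** After scaling by $\sigma$, Lemma 2 gives the uniqueness of $a_0$ and shows that $\Lambda>0$. Condition (1.2) holds with $\omega=0$ with probability tending to one, so Theorem 1 gives $b=O_P(n^{-1/2})$. The subsequence argument in Lemma 4, together with uniqueness, shows that $(a,q)\to(a_0,q_0)$ in probability.

The cases are almost surely in general position, so at most $3p$ residuals belong to $\{0,\pm q\}$. By (A.5),

$$n^{-1/2}\sum_ix_i\psi(r_i/q)=o_P(1).$$

For fixed $p$, the functions $x\psi(r/q)$ form a Donsker class with envelope $\|x\|$. They are $L_2$ continuous in $(a,b,q)$ at $(a_0,0,q_0)$. Hence

$$n^{-1/2}\sum_ix_i\psi\{(e_i-a_0)/q_0\}+\sqrt n\,E\{x\psi(r/q)\}=o_P(1),$$

where the expectation treats $(a,b,q)$ as fixed. By Stein's identity it equals $-\{\Lambda+o_P(1)\}b$. This proves (2.3). QED

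## 6 References

Bhatia, K., Jain, P., Kamalaruban, P., and Kar, P. (2017), "Consistent Robust Regression," *Advances in Neural Information Processing Systems*, 30.

Bhatia, K., Jain, P., and Kar, P. (2015), "Robust Regression via Hard Thresholding," *Advances in Neural Information Processing Systems*, 28.

Christidis, A., and Salibian-Barrera, M. (2026), "Fast Robust Regression via Orthogonal Block Updates," arXiv:2606.26611.

d'Orsi, T., Novikov, G., and Steurer, D. (2021), "Consistent Regression When Oblivious Outliers Overwhelm," *International Conference on Machine Learning*.

Hawkins, D.M., and Olive, D.J. (2002), "Inconsistency of Resampling Algorithms for High Breakdown Regression Estimators and a New Algorithm," *Journal of the American Statistical Association*, 97, 136-148.

He, X., and Portnoy, S. (1992), "Reweighted LS Estimators Converge at the Same Rate as the Initial Estimator," *The Annals of Statistics*, 20, 2161-2167.

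Johansen, S., and Nielsen, B. (2013), "Outlier Detection in Regression Using an Iterated One-Step Approximation to the Huber-Skip Estimator," *Econometrics*, 1, 53-70.

Karlin, S. (1968), *Total Positivity*, Stanford University Press.

Ledoux, M. (1994), "Semigroup Proofs of the Isoperimetric Inequality in Euclidean and Gauss Space," *Bulletin des Sciences Mathématiques*, 118, 485-510.

Mei, S., Bai, Y., and Montanari, A. (2018), "The Landscape of Empirical Risk for Nonconvex Losses," *The Annals of Statistics*, 46, 2747-2774.

Rousseeuw, P.J., and Leroy, A.M. (1987), *Robust Regression and Outlier Detection*, Wiley, New York.

Rousseeuw, P.J., and Van Driessen, K. (2006), "Computing LTS Regression for Large Data Sets," *Data Mining and Knowledge Discovery*, 12, 29-45.

Salibian-Barrera, M., and Yohai, V.J. (2006), "A Fast Algorithm for S-Regression Estimates," *Journal of Computational and Graphical Statistics*, 15, 414-427.

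Sato, K. (1999), *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press.

Shen, Y., and Sanghavi, S. (2019), "Iterative Least Trimmed Squares for Mixed Linear Regression," arXiv:1902.03653.

Silverman, B.W. (1981), "Using Kernel Density Estimates to Investigate Multimodality," *Journal of the Royal Statistical Society B*, 43, 97-99.

Steutel, F.W., and van Harn, K. (2004), *Infinite Divisibility of Probability Distributions on the Real Line*, Marcel Dekker, New York.

Suggala, A.S., Bhatia, K., Ravikumar, P., and Jain, P. (2019), "Adaptive Hard Thresholding for Near-Optimal Consistent Robust Regression," *Conference on Learning Theory*.

Tsakonas, E., Jaldén, J., Sidiropoulos, N.D., and Ottersten, B. (2014), "Convergence of the Huber Regression M-Estimate in the Presence of Dense Outliers," *IEEE Signal Processing Letters*, 21, 1211-1214.

van der Vaart, A.W., and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.
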